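# The price of IID latents in permutation equivariant graph variational encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Earlier work on permutation equivariant graph autoencoders showed that their latent distribution has to be exchangeable, and suggested that the usual IID prior may be too restrictive. In this paper we determine how restrictive it is. For every exchangeable distribution on asymmetric graphs with $n$ vertices we find, to within $o(n)$, the smallest KL term compatible with accurate reconstruction. It equals $\log n!+\mathbb E\max\{S,\gamma n\}$, where $S$ is the surprisal of the graph's isomorphism class and $\gamma$ depends only on the design of the latent layer. For diagonal Gaussian encoders with a standard normal prior, $\gamma=\frac12+\log 2$. For the best IID prior and encoders of any shape, $\gamma=1-\log 2$. For exchangeable priors, and for second order latents, $\gamma=0$. The lower bounds hold for networks of any order, depth and width.

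## 1 Introduction

Variational autoencoders (Kingma & Welling, 2014) are a standard route to generative models of graphs. Most graph versions attach one latent vector to each vertex (Kipf & Welling, 2016). If the encoder and decoder are equivariant, the reconstruction can then be compared with the input directly.

Thiede, Hy & Kondor (2020) built such a model from higher order equivariant layers. They pointed out that its prior must be exchangeable, and that a finite exchangeable sequence need not be a mixture of IID ones. Their molecule generator reconstructed better, and produced more varied samples, when the KL term was switched off. They suggested that the IID prior was responsible and that a general exchangeable prior might do better. Learnable priors were subsequently explored by Hy & Kondor (2021).

The general theory of autoencoders does not decide this question. It bounds the objective below by the entropy of the data (Alemi et al., 2018), and without a symmetry constraint the Gaussian assumptions need not be an obstacle (Dai & Wipf, 2019). The closest results compare a randomly shuffled sequence of independent variables with an IID sequence. For distinct point masses the divergence is $\log(n^n/n!)\approx n$, as in sampling with and without replacement (Diaconis & Freedman, 1980). For strongly overlapping distributions it is bounded independently of $n$ (Han & Niles-Weed, 2024; Liang & Han, 2025), but then the shuffle cannot be undone. An autoencoder has to operate between these extremes. Its latents should look independent, and they must still tell the decoder which vertex is which.

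In the present paper we solve this tradeoff to leading order. Asymptotically, an IID prior costs nothing when the isomorphism classes have surprisal at least $\gamma$ per vertex. Below that threshold the model pays for $\gamma$ nats per vertex anyway. We compute $\gamma$ for four designs of the latent layer, including the standard Gaussian one.

Our constructions come from two other areas. One is the random pseudoforest behind the ShockHash perfect hashing scheme (Lehmann et al., 2023). The other is an instance of the planted matching model of Ding et al. (2021). Most of our work goes into showing that no encoder improves on them.

## 2 Equivariant variational encoders

Let $\mathbb S_n$ act on a finite set of objects, such as graphs or hypergraphs on $[n]=\{1,\dots,n\}$, possibly with vertex and edge labels. We call these objects graphs. The data $X$ has an $\mathbb S_n$-invariant law $P$.

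Throughout, $P$ is supported on **asymmetric** graphs, meaning those with no nontrivial automorphism. Some such assumption is needed, because the encoders below give automorphic vertices the same distribution. All logarithms are natural. Write $[x]$ for the isomorphism class of $x$ and $S(x)=-\log P([x])$. Then
$$-\log P(x)=\log n!+S(x),\qquad H(X)=\log n!+\mathbb E\,S(X).$$

### 2.1 Rate and distortion

**Definition 1.** A **first order equivariant variational encoder** consists of a latent space $\mathcal Z$ and

1. an encoder $q(\cdot|x)=q_1^x\otimes\dots\otimes q_n^x$ on $\mathcal Z^n$ with $q^{\sigma x}_{\sigma(i)}=q^x_i$;
2. an exchangeable prior $p$ on $\mathcal Z^n$;
3. a decoder $p(x|z)$ with $p(\sigma x|\sigma z)=p(x|z)$.

Its **rate** and **distortion** are
$$R=\mathbb E\,\mathrm{KL}\big(q(\cdot|X)\,\|\,p\big),\qquad D=-\mathbb E\log p(X|Z).$$

The negative evidence lower bound (ELBO) is $R+D$. Giving the KL term weight $1/\lambda$ amounts to minimizing $R+\lambda D$. Each $q_i^x$ may depend on the whole graph in an arbitrary way, so the definition covers equivariant networks of every order.

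### 2.2 The latent layer

We compare four designs. The number of channels $C$ is unrestricted.

1. **Standard.** Each $q_i^x$ is a diagonal Gaussian on $\mathbb R^C$, and the prior is standard normal. This is the usual design, with the latent shape and prior used by Thiede et al. (2020).
2. **IID.** The $q_i^x$ are arbitrary. The prior is any IID law, or any mixture of IID laws.
3. **Exchangeable.** The $q_i^x$ are diagonal Gaussians, and the prior is any exchangeable law.
4. **Second order.** The model is as in the standard design, but has one independent latent vector for each ordered pair of vertices, with $q^{\sigma x}_{\sigma(i),\sigma(j)}=q^x_{i,j}$.

## 3 The optimal rate

Define
$$\Phi_\gamma(P)=\log n!+\mathbb E\max\{S(X),\gamma n\}=H(X)+\mathbb E\,(\gamma n-S(X))^+ .$$

**Theorem 1.** *Assign to each design the following constant.*

| Design | $\gamma$ |
|---|---|
| Standard | $\frac12+\log2\approx1.193$ |
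| IID | $1-\log 2\approx0.307$ |
| Exchangeable | $0$ |
| Second order | $0$ |

*(a) For every $P$ there is a model of the given design with $R\le\Phi_\gamma(P)+o(n)$ and $D=o(n)$. The error terms are uniform in $P$.*

*(b) For every $\varepsilon>0$ there are $\lambda$ and $n_0$ such that, for all $n\ge n_0$ and all $P$, every model of the given design satisfies*
$$R+\lambda D\ \ge\ \Phi_\gamma(P)-\varepsilon n .$$

Let $\bar q$ be the marginal law of $Z$ under the encoder. Then $R=I(X;Z)+\mathrm{KL}(\bar q\|p)$ (Hoffman & Johnson, 2016). Hence every model with $D=o(n)$ satisfies
$$\mathrm{KL}(\bar q\,\|\,p)\ \ge\ \mathbb E\,(\gamma n-S(X))^+-o(n),$$
and this bound is attained.

For example, take a training set of $N$ nonisomorphic graphs, so that $S=\log N$. A standard model can reconstruct it and match its prior, both to within $o(n)$ nats, if and only if $N\ge(2\sqrt e)^{\,n-o(n)}$. For the IID design the condition is $N\ge(e/2)^{\,n-o(n)}$. Mixing IID priors does not help, since a single IID law attains the optimum.

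The loss is caused by equivariance. Without that constraint, the tags used in our proof of (a) can be assigned to labelled graphs, and Gaussian encoders with a standard normal prior reach $R=H(X)+o(n)$.

## 4 Permutation codes

Within one isomorphism class, the encoder only has to tell the decoder which role each vertex plays.

**Definition 2.** A **code** is a tuple $q=(q_1,\dots,q_n)$ of probability measures on a common space. Let $\pi\in\mathbb S_n$ be uniform and, given $\pi$, let $Y_u\sim q_{\pi(u)}$ independently. The **ambiguity** of the code is $L=H(\pi\mid Y_1,\dots,Y_n)$.

For any exchangeable $p$, all reorderings of $\bigotimes_i q_i$ have the same divergence from $p$. Therefore
$$\mathrm{KL}\Big(\bigotimes_i q_i\,\Big\|\,p\Big)\ \ge\ I(\pi;Y)=\log n!-L. \tag{1}$$
When $L=o(n)$, the right side is $n\log(n/e)-o(n)$. The next theorem gives the sharp improvement of this bound for the first two designs.

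**Theorem 2.** *Consider any sequence of codes with $n\to\infty$ and $L=o(n)$.*

*(a) Uniformly over all mixtures $p$ of IID laws,*
$$\mathrm{KL}\Big(\bigotimes_i q_i\,\Big\|\,p\Big)\ge n\log\frac n2-o(n).$$

*(b) If the $q_i$ are diagonal Gaussians, in any dimension $C=C(n)$, then*
$$\sum_i\mathrm{KL}\big(q_i\,\|\,\mathcal N(0,I_C)\big)\ge n\log\frac{2n}{\sqrt e}-o(n).$$

Both bounds are attained. For (a), a vertex reports an unordered pair consisting of its own role and a random decoy. For (b), each role has a private channel, in which the vertex shrinks its standard deviation to about $1/(2n)$.

The lower bounds rest on the total overlap between the $q_i$. If it exceeds one per vertex, roles can be shifted along exponentially many long paths, and $L$ is linear in $n$. Ding et al. (2021) found this threshold for planted matchings with IID edge weights. Proposition 6 gives the form that we need.

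Part (b) requires a further geometric fact. Arbitrary distributions can tile the latent space. We show that distinguishable diagonal Gaussians cannot: in total, they overlap at least as much as if they had been placed independently. For this we use the orthogonal function method of Roth (1954).

## 5 Decoders with independent edges

Theorem 1 allows arbitrary decoders, so the weight $\lambda$ is needed to stop the model from ignoring its latents. In practice the decoder draws edges independently given $z$, that is, $p(x|z)=\prod_{u<v}p_{uv}(x_{uv}|z)$. The same constants then govern the ELBO itself.

Call a simple graph **$\omega$-rigid** if every permutation that moves $k$ vertices changes the adjacency of at least $\omega k$ pairs.

**Corollary 3.** *Let $P$ be supported on $\omega$-rigid simple graphs of maximum degree at most $\Delta$, where $\omega/\log n\to\infty$ and $\Delta=o(n)$. In each of the three first order designs, the infimum of the negative ELBO over models with independent edges is $\Phi_\gamma(P)+o(n)$.*

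By Chernoff's inequality and a union bound, a random graph of average degree $\bar d$ satisfies the hypotheses with high probability when $\log n\ll\bar d\ll n$. On a training set of $e^{o(n)}$ graphs satisfying them, replacing the standard normal prior by an exchangeable one improves the optimal ELBO by $(\frac12+\log2+o(1))\,n$.

## 6 Conclusions

We have shown that IID priors do limit equivariant autoencoders, and have found exactly when and by how much. The limitation cannot be removed by larger networks or more channels. It disappears with an exchangeable prior, as Thiede et al. (2020) anticipated, and also with a second order latent layer.

The results are asymptotic, and we do not claim that they account for any particular experiment on small molecules. The matching constructions use many channels and ignore computational cost. The optimal constant for a fixed number of channels remains open, as does the case of graphs with automorphisms.

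## References

Alemi, A., Poole, B., Fischer, I., Dillon, J., Saurous, R., and Murphy, K. Fixing a broken ELBO. *ICML*, 2018.

Alon, N., Yuster, R., and Zwick, U. Color-coding. *J. ACM*, 1995.

Córdoba, A. and Fefferman, R. A geometric proof of the strong maximal theorem. *Ann. of Math.*, 1975.

Dai, B. and Wipf, D. Diagnosing and enhancing VAE models. *ICLR*, 2019.

Diaconis, P. and Freedman, D. Finite exchangeable sequences. *Ann. Probab.*, 1980.

Ding, J., Wu, Y., Xu, J., and Yang, D. The planted matching problem: Sharp threshold and infinite-order phase transition. arXiv:2103.09383, 2021.

Han, Y. and Niles-Weed, J. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.

Hoffman, M. and Johnson, M. ELBO surgery: yet another way to carve up the variational evidence lower bound. *NIPS workshop*, 2016.

Hy, T. S. and Kondor, R. Multiresolution equivariant graph variational autoencoder. arXiv:2106.00967, 2021.

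Janson, S. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

Kingma, D. and Welling, M. Auto-encoding variational Bayes. *ICLR*, 2014.

Kipf, T. and Welling, M. Variational graph auto-encoders. arXiv:1611.07308, 2016.

Krivelevich, M. and Sudakov, B. The phase transition in random graphs: a simple proof. *Random Structures Algorithms*, 2013.

Lehmann, H.-P., Sanders, P., and Walzer, S. ShockHash: Towards optimal-space minimal perfect hashing beyond brute-force. arXiv:2308.09561, 2023.

Liang, Y. and Han, Y. Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584, 2025.

Roth, K. F. On irregularities of distribution. *Mathematika*, 1954.

Thiede, E. H., Hy, T. S., and Kondor, R. The general theory of permutation equivarant neural networks and higher order graph variational encoders. arXiv:2004.03990, 2020.

## Appendix A: Supporting propositions

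Given a code, let $\mu=\sum_iq_i$, and choose densities $\rho_i=dq_i/d\mu$ that sum to one everywhere. Let $Z_i\sim q_i$ be independent, and let $I$ be an independent uniform index. By Bayes' rule,
$$L=\mathbb E\log W,\qquad W=\sum_{\sigma\in\mathbb S_n}\prod_iw_{i\sigma(i)},\qquad w_{ij}=\frac{\rho_j(Z_i)}{\rho_i(Z_i)}.$$
The **affinity** of $q_i$ and $q_j$ is $\int\sqrt{\rho_i\rho_j}\,d\mu=\mathbb E\sqrt{w_{ij}}$. The binary entropy $h$ satisfies
$$2\theta(1-\theta)\le h(\theta)\le2\sqrt{\theta(1-\theta)}. \tag{2}$$

**Proposition 4.** *For $0<\tau\le1/e$, put*
$$\alpha=\mathbb P\big(\rho_I(Z_I)<\tau\big),\qquad \Lambda=\mathbb E\big[-\log\rho_I(Z_I);\ \rho_I(Z_I)<\tau\big].$$
*Then $\alpha\le\Lambda\le2L/n+3\tau^{1/4}$.*

**Proof.** Clearly $\Lambda\ge\alpha\log(1/\tau)\ge\alpha$. Let $V=\{i:\rho_i(Z_i)<\tau\}$ and $\alpha_i=\mathbb P(i\in V)$. Given $V$, the variables $Z_i$ with $i\in V$ are independent, with laws $q_i^-=q_i(\,\cdot\mid\rho_i<\tau)$.

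In the sum defining $W$, keep only the permutations of $V$, and replace each $\rho_j$ in the factors indexed by $V$ with $\rho_j1\{\rho_j<\tau\}$. This can only decrease $W$. The result is the corresponding sum for the code $(q_i^-)_{i\in V}$, since the normalizing constants cancel. Apply (1) to that code, with IID prior of marginal $\mu/n$, and average over $V$:
$$L\ge\mathbb E\log|V|!-\alpha n\log n+\sum_i\alpha_i\log\alpha_i+n\Lambda .$$
Using $\log k!\ge k\log(k/e)$ and Jensen's inequality, we get $L/n\ge\Lambda-\alpha\log(e/\alpha^2)$. Since $\Lambda/2\ge\alpha\log\tau^{-1/2}$,
$$\Lambda/2\le L/n+\alpha\log(e\sqrt\tau/\alpha^2)\le L/n+2e^{-1/2}\tau^{1/4}.\qquad\blacksquare$$

**Proposition 5.** *For any $\eta>0$, one can delete at most $4L/\eta^4$ indices so that all remaining pairs have affinity at most $\eta$.*

**Proof.** Take a maximal family of disjoint pairs of affinity greater than $\eta$. Then $W\ge\prod(1+w_{ij}w_{ji})$, where the product is over these pairs.

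For one pair, $\mathbb E\log(1+w_{ij}w_{ji})=\mathbb E\,h(\theta)$, where $\theta$ is the posterior in a fair test between $q_i\otimes q_j$ and $q_j\otimes q_i$. These two laws have affinity $2\,\mathbb E\sqrt{\theta(1-\theta)}>\eta^2$. By (2) and Jensen's inequality, $\mathbb E\,h(\theta)\ge\eta^4/2$. So there are at most $2L/\eta^4$ pairs, and we delete their members. ∎

**Proposition 6.** *Fix $0<\tau<1$. Put $B_{ii}=0$ and, for $i\ne j$,*
$$B_{ij}=\int\sqrt{\rho_i\rho_j}\;1\{\rho_i,\rho_j\ge\tau\}\,d\mu .$$
*If $L=o(n)$, then $\sum_{i,j}B_{ij}\le n+o(n)$.*

**Proof.** Suppose instead that $\sum B_{ij}\ge e^{6\delta}n$ along a subsequence, for some $\delta>0$. On the domain of integration $\sqrt{\rho_i\rho_j}\le\rho_i\rho_j/\tau$, so the row sums of $B$ are at most $1/\tau$. Hence there is a fixed $0<\theta<1/2$ such that
$$\sum_{i,j\in U}B_{ij}\ge e^{5\delta}n\qquad\text{whenever }|U|\ge(1-2\theta)n. \tag{3}$$

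*Arrows.* Let $\ell_i=\lfloor\delta^{-1}\log\rho_i\rfloor$. For $j\neq i$, draw an arrow $i\to j$ if $\rho_i(Z_i),\rho_j(Z_i)\ge\tau$. Its **gain** is $g=\ell_j(Z_i)-\ell_i(Z_i)$. At most $1/\tau$ arrows leave each index, and
$$|g|\le G:=\lceil\delta^{-1}\log(1/\tau)\rceil,\qquad|\log w_{ij}-\delta g|\le\delta. \tag{4}$$
Keep each arrow independently with probability $e^{-2\delta}$.

Fix an integer $M$ with $M-G\ge e^{-\delta}M$. A **state** is a pair $(i,y)\in[n]\times[M]$. An arrow $i\to j$ of gain $g$ leads from $(i,y)$ to $(j,y+g)$, provided this is a state. Define a symmetric matrix on states by
$$\mathcal A_{(i,y),(j,y')}=e^{-3\delta}\int\sqrt{\rho_i\rho_j}\;1\{i\neq j,\ \rho_i,\rho_j\ge\tau,\ \ell_j-\ell_i=y'-y\}\,d\mu .$$
By (4), a kept arrow leads from $(i,y)$ to $(j,y')$ with probability at least
$$e^{-\delta(y'-y)/2}\,\mathcal A_{(i,y),(j,y')}. \tag{5}$$

For $U$ as in (3), the entries of $\mathcal A$ on $U\times[M]$ sum to at least $(1+\delta)M|U|$. Thus
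$$u^\top\mathcal Au-\sum_au_a^2-\frac\delta2\sum_au_a$$
is positive when $u$ is the all-ones vector on $U\times[M]$. Let $u$ maximize this expression over $[0,1]^{U\times[M]}$. Then $u\ne0$, and the first order condition gives
$$(\mathcal Au)_a\ge u_a+\delta/4\qquad\text{whenever }u_a>0. \tag{6}$$
Give the state $(i,y)$ the weight $e^{\delta y/2}u_{(i,y)}$, which is at most $e^{\delta M/2}$.

*Long paths.* We find paths by depth first search, as in Krivelevich & Sudakov (2013). Fix an integer $T\ge2$, and put $N=2T/\tau$ and $\eta=\delta/(8N)$. By Proposition 5, for large $n$ there is a set $U$ of at least $(1-\theta)n$ indices on which all $B_{ij}\le\eta$. We make $m=\lfloor\theta n/N\rfloor$ searches. Each removes at most $N$ indices from $U$, so (3) always applies.

A search chooses $u$ for the current $U$, starts with an empty stack, and repeats the following step $T$ times.

1. If the stack is empty, push a state of positive weight whose index is unused. This state is a new root.
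2. Pop the top state $(i,y)$. Reveal $Z_i$ and the kept arrows from $i$.
3. Push every state of positive weight and unused index to which these arrows lead.

An index becomes used when it is pushed. At most $N$ indices are used in a search, and they are removed from $U$ at its end.

The used indices contribute at most $N\eta=\delta/8$ to the left side of (6). In particular, a new root is always available. The variable revealed in step 2 is independent of the past. So (5) and (6) show that each step increases the total weight on the stack by at least $\delta/8$ in conditional expectation. The expected final size of the stack is therefore at least $\delta Te^{-\delta M/2}/8$.

Every state on the stack is a child of some state on the path from the current root to the last state popped. Each state has at most $1/\tau$ children. So this path has at least $\tau\delta Te^{-\delta M/2}/8-1$ arrows in expectation.

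Let $\Gamma$ be the set of arrows on the $m$ disjoint paths obtained in this way. Then
$$\mathbb E|\Gamma|\ge(c-1/T-o(1))\,n,\qquad c=\theta\tau^2\delta e^{-\delta M/2}/16, \tag{7}$$
where $c$ does not depend on $T$.

*Counting.* Each path has total gain at least $-M$. By (4), every possible value $\Gamma_0$ of $\Gamma$ satisfies
$$w(\Gamma_0):=\prod_{(i\to j)\in\Gamma_0}w_{ij}\ge e^{-\delta|\Gamma_0|-\delta Mm}.$$
Given $Z=(Z_i)_i$, this value has probability at most $e^{-2\delta|\Gamma_0|}$, because all its arrows must be kept. Hence
$$\mathbb E\big[e^{\delta|\Gamma|}\,\big|\,Z\big]\le e^{\delta Mm}\sum_{\Gamma_0}w(\Gamma_0). \tag{8}$$

For sets $A,A'\subseteq[n]$ of equal size, let $W_{A,A'}$ be the sum of $\prod_{i\notin A}w_{i\sigma(i)}$ over all bijections $\sigma:[n]\setminus A\to[n]\setminus A'$. Each $\Gamma_0$ gives a different such bijection. Take $A$ to be the ends of its paths and $A'$ their starts, follow the arrows, and fix all other indices. Since $1\le W_{A,A}\le W$,
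$$\sum_{\Gamma_0}w(\Gamma_0)\le W\sum_{|A|=|A'|\le m}\frac{W_{A,A'}}{W_{A,A}} .$$

The ratio $W_{A,A'}/W_{A,A}$ is a symmetric function of $(Z_i)_{i\notin A}$. It is the likelihood ratio of the symmetrization of $\bigotimes_{j\notin A'}q_j$ to that of $\bigotimes_{j\notin A}q_j$. Its expectation is therefore at most one. As $m\le n/T$, there are at most $e^{2nh(1/T)}$ terms. Taking logarithms in (8) and applying Jensen's inequality on both sides gives
$$\delta\,\mathbb E|\Gamma|\le\delta Mn/T+L+2nh(1/T).$$
For large $T$ this contradicts (7). ∎

The last proposition adapts the duality between maximal functions and covering properties (Córdoba & Fefferman, 1975). Color coding (Alon et al., 1995) removes the dependence on the dimension.

**Proposition 7.** *Let $Q_i\subseteq[0,1]^C$ be axis-parallel boxes, each restricting at most $k$ coordinates. Suppose there are sets $E_i\subseteq Q_i$ with $|E_i|\ge\beta|Q_i|$ and $\sum_i1_{E_i}\le K$. Then $\|\sum_i1_{Q_i}\|_3\le c_kK/\beta$, where $c_k$ depends only on $k$.*

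**Proof.** Color the coordinates independently with $k$ colors. Call a box colorful if its restricted coordinates get distinct colors, which has probability at least $k^{-k}$. By the triangle inequality, it suffices to bound the sum over the colorful boxes of a fixed coloring.

For $f\ge0$, let $\mathcal Mf(z)$ be the supremum of the averages of $f$ over colorful boxes containing $z$. Then
$$\int f\sum_i1_{Q_i}\le\beta^{-1}\sum_i\int_{E_i}\mathcal Mf\le(K/\beta)\,\|\mathcal Mf\|_{3/2}.$$
By duality it remains to bound $\mathcal M$ on $L^{3/2}$.

Averaging over a dyadic colorful box is a composition of $k$ conditional expectations, one in the variables of each color. Each conditions on the first $\ell\ge0$ binary digits of a single coordinate $c$. It factors into two conditional expectations. The first conditions on those digits and on all earlier coordinates of that color. The second conditions on coordinate $c$ and all later ones of that color.

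As $(c,\ell)$ varies, each factor runs through a chain of $\sigma$-fields. By Doob's inequality its maximal operator has $L^{3/2}$ norm at most 3. This gives the bound $9^k$ for dyadic boxes.

Finally, every interval lies in an arc at most six times longer from either the dyadic grid or its translate by $1/3$ modulo one. This is because the endpoints of the two grids at level $\ell$ are at least $2^{-\ell}/3$ apart. Choosing a grid for each color gives $\|\mathcal M\|\le(2\cdot6\cdot9)^k$. ∎

## Appendix B: Proofs

**Proof of Theorem 2(a).** Fix $\tau\le1/e$. At a point $z$, let all sums run over the indices with $\rho_i(z)\ge\tau$. Put $t=\sum\rho_i$ and $b=\sum_{i\ne j}\sqrt{\rho_i\rho_j}$. By concavity of the logarithm,
$$\sum\rho_i\log\frac1{\rho_i}\le2t\log\frac{\sum\sqrt{\rho_i}}t=t\log\Big(1+\frac bt\Big)+t\log\frac1t\le\log(1+b)+1-t .$$
Integrating against $\mu/n$ and adding the remaining indices,
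$$H(I\mid Z_I)\le\log\Big(1+\frac1n\sum_{i,j}B_{ij}\Big)+\alpha+\Lambda .$$
Apply Propositions 4 and 6, and then let $\tau\to0$. This gives $H(I\mid Z_I)\le\log2+o(1)$.

For any probability measure $\nu$, the numbers $\int\rho_i\,d\nu$ sum to one, so their product is at most $n^{-n}$. Hence $\int\prod_i\rho_i(z_i)\,dp\le n^{-n}$ for every mixture $p$ of IID laws. The variational formula for relative entropy now yields
$$\mathrm{KL}\Big(\bigotimes_iq_i\,\Big\|\,p\Big)\ge\sum_i\mathbb E\log\rho_i(Z_i)+n\log n=n\log n-nH(I\mid Z_I).\qquad\blacksquare$$

**Proof of Theorem 2(b).** Write $\nu=\mathcal N(0,I_C)$ and $q_i=\bigotimes_c\mathcal N(m_{ic},s_{ic}^2)$, and put
$$\xi_i=\frac1n\frac{dq_i}{d\nu},\qquad\Xi=\sum_i\xi_i,\qquad\kappa_i=\mathrm{KL}(q_i\|\nu)-\log n,\qquad b_i=\int\sqrt{\xi_i}\,d\nu .$$
Thus $\rho_i=\xi_i/\Xi$ and $d\mu=n\,\Xi\,d\nu$. We must show that the average of the $\kappa_i$ is at least $\log2-\frac12-o(1)$. We may assume that it is at most one.

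*Step 1: reduction to regular indices.* With independent standard normal $g_c$,
$$\log\xi_i(Z_i)=\kappa_i+\sum_c\Big(m_{ic}s_{ic}\,g_c-\tfrac12(1-s_{ic}^2)(g_c^2-1)\Big). \tag{9}$$
Channel $c$ contributes $V_{ic}=m_{ic}^2s_{ic}^2+\frac12(1-s_{ic}^2)^2$ to the variance. Fix $A\ge1$, and call $i$ **regular** if $\kappa_i^2+\sum_cV_{ic}\le A$.

We have $\log\xi_I(Z_I)=\log\rho_I(Z_I)+\log\Xi(Z_I)$. The negative parts of both summands are uniformly integrable, by Proposition 4 and the bound $\mathbb P(\Xi(Z_I)\le x)\le x$. Since the left side has mean at most one, all three variables are bounded in $L^1$.

The $L^1$ and $L^2$ norms of a Gaussian polynomial of degree two agree up to an absolute factor (Janson, 1997, Chapter 5). By Markov's inequality, only $O(n/\sqrt A)$ indices are irregular. By uniform integrability, they contribute at least $-\varepsilon_An$ to $\sum\kappa_i$, where $\varepsilon_A\to0$ as $A\to\infty$.

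The Gaussian formulas for divergence and affinity give
$$\kappa_i+2\log(nb_i)=\sum_c\Big(\frac{s_{ic}^2-1}2-\log\frac{1+s_{ic}^2}2+\frac{m_{ic}^2s_{ic}^2}{2(1+s_{ic}^2)}\Big),$$
and every summand is nonnegative. Channel $c$ contributes at most $V_{ic}/s_{ic}^2$ to $\mathrm{KL}(q_i\|\nu)$. For regular $i$ this divergence is at least $\log n-\sqrt A$, so $\min_cs_{ic}\to0$ uniformly. Keeping only that channel,
$$\kappa_i\ge-2\log(nb_i)+\log2-\tfrac12-o(1).$$
By Jensen's inequality, followed by $A\to\infty$, it is enough to prove for each fixed $A$ that
$$\sum_{i\text{ regular}}b_i\le1+o(1). \tag{10}$$
From now on all indices are regular. Implied constants may depend on parameters already fixed, but never on $n$ or $C$.

*Step 2: boxes.* Call channel $c$ **active** for $i$ if $s_{ic}\le1/2$. There are at most $k=\lceil4A\rceil$ active channels. The others contribute at most $4A$ to the divergence, and satisfy
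$$\sum_{c\text{ inactive}}\big((1-s_{ic}^2)^2+m_{ic}^2\big)\le4A. \tag{11}$$

Fix a large $t$. Let $Q_i=\prod_c\Omega_{ic}$, where $\Omega_{ic}=[m_{ic}-ts_{ic},\,m_{ic}+ts_{ic}]$ for active $c$, and $\Omega_{ic}=\mathbb R$ otherwise. Since $|m_{ic}|s_{ic}\le\sqrt A$, the normal density varies by a bounded factor on each active interval, and also on its concentric double. Hence
$$\nu(Q_i)\asymp\prod_{c\text{ active}}s_{ic}e^{-m_{ic}^2/2}\asymp e^{-\mathrm{KL}(q_i\|\nu)}\asymp1/n .$$

Choose a continuous $\psi$ with $0\le\psi(x)\le\sqrt x$, equal to $\sqrt x$ on $[1/t,t]$ and zero outside $[1/(2t),2t]$. Put
$$\psi_i=1_{Q_i}\,\psi(\xi_i),\qquad G_i=Q_i\cap\{1/t\le\xi_i\le t\}.$$
By regularity, $q_i(G_i)\to1$ uniformly as $t\to\infty$.

For $x\le3/8$ we have $\mathbb Ee^{x(g^2-1)+yg}\le e^{O(x^2+y^2)}$. So (9) shows that $\mathbb E\,\xi_i(Z_i)^{-3/4}$ is bounded in terms of $A$ alone. Since $nb_i=\mathbb E\,\xi_i(Z_i)^{-1/2}$, Hölder's inequality gives
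$$b_i=O(1/n),\qquad b_i-\int\psi_i\,d\nu\le\varepsilon_t/n,$$
where $\varepsilon_t\to0$ as $t\to\infty$.

Next fix a large $K$, and discard the indices with $q_i(\Xi>K)>1/4$. There are $O(n/\log K)$ of them, because $\log\Xi(Z_I)$ is bounded in $L^1$. Let $F=\sum_i\psi_i$, summed over the remaining indices. As $t$ and $K$ can be arbitrarily large, (10) will follow from
$$\int F\,d\nu\le1+o(1). \tag{12}$$

Apply the normal distribution function in each channel, so that $\nu$ becomes Lebesgue measure on $[0,1]^C$. We keep the same names for sets and functions. Let $Q_i^*$ be $Q_i$ with each side tripled about its center and intersected with $[0,1]$.

For large $t$, the sets $E_i=G_i\cap\{\Xi\le K\}$ satisfy $q_i(E_i)\ge1/2$. Hence $\nu(E_i)\ge1/(2tn)$. They also satisfy $\sum1_{E_i}\le tK$. Proposition 7 gives
$$\Big\|\sum_i1_{Q_i^*}\Big\|_3=O(1). \tag{13}$$

*Step 3: discretization.* For a vector $e=(e_c)$, let $\mathbb E_e$ denote conditional expectation given the first $e_c$ binary digits of each channel $c$. Fix a positive integer $d$, and put
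$$d_{ic}=d+\lceil\log_2(1/|\Omega_{ic}|)\rceil,\qquad\psi_i'=\mathbb E_{d_i}\psi_i .$$
We claim that $\|\psi_i-\psi_i'\|_1\le\varepsilon_d/n$, where $\varepsilon_d\to0$ as $d\to\infty$.

To see this, take a uniform point of $Q_i$ and resample its remaining digits. Except with probability $O(2^{-d})$ it stays in $Q_i$, and each active channel moves by $O(2^{-d}s_{ic})$ in the original coordinates. By (9), the active part of $\log\xi_i$ then changes by $O(2^{-d})$.

In the original coordinates, the inactive part is a constant plus $\sum_c(a_cz_c^2+a_c'z_c)$, where $\sum(a_c^2+a_c'^2)=O(1)$ by (11). Its change is a sum of independent centered terms. The variance of this sum tends to zero uniformly as $d\to\infty$, by martingale convergence for the two functions $z$ and $z^2$. The claim follows, since $\psi\circ\exp$ is bounded and uniformly continuous and $\nu(Q_i)=O(1/n)$.

Both $\psi_i$ and $\psi_i'$ lie between $0$ and $\sqrt{2t}\,1_{Q_i^*}$. Interpolating between the claim and (13), we obtain, uniformly in $n$,
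$$\Big\|\sum_i|\psi_i-\psi_i'|\Big\|_2\longrightarrow0\qquad(d\to\infty). \tag{14}$$

*Step 4: Gaussians cannot tile.* We now prove
$$\sum_{i\ne j}\int\psi_i\psi_j\,d\nu\ \ge\ \Big(\int F\,d\nu\Big)^2-o(1). \tag{15}$$

For a vector $e$ with all $e_c\ge d$, let $\Pi_e$ be the following tensor product of projections. In a channel with $e_c=d$, take the conditional expectation given $d$ digits. In a channel with $e_c>d$, take the martingale difference for digit $e_c$. The $\Pi_e$ are mutually orthogonal, and $\psi_i'=\sum_{e\le d_i}\Pi_e\psi_i$.

Put $|e|=\sum_c(e_c-d)$. Since $\nu(Q_i)\asymp1/n$, we have $|d_i|=\log_2n+O(1)$. Fix $J$ and let
$$\Pi=\sum_{|e|\ge\log_2n-J}\Pi_e .$$
For large $n$, this projection annihilates constants.

First, $\Pi$ retains almost all of $\psi_i'$. For $e\le d_i$,
$$\|\Pi_e\psi_i\|_2^2\le\|\psi_i\|_1\,\|\mathbb E_e\psi_i\|_\infty\le2t\,\nu(Q_i)^2\,2^{|e|+kd}.$$
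At most $(j+1)^k$ vectors $e\le d_i$ have $|e|=|d_i|-j$. Summing over $j\ge J-O(1)$ gives
$$\|(1-\Pi)\psi_i'\|_2^2\le\varepsilon_J/n, \tag{16}$$
where $\varepsilon_J\to0$ as $J\to\infty$ with $d$ fixed.

Second, we show that if $\langle\Pi\psi_i',\Pi\psi_j'\rangle\ne0$, then the affinity of $q_i$ and $q_j$ exceeds a constant $\eta>0$. There must be an $e\le d_i,d_j$ with $|e|\ge\log_2n-J$ for which the supports of $\Pi_e\psi_i$ and $\Pi_e\psi_j$ meet. In every channel, $d_{ic}-e_c$ and $d_{jc}-e_c$ are then $O(1)$. So $\Omega_{ic}$ and $\Omega_{jc}$ both have length $\asymp2^{-e_c}$, and they lie within $O(2^{-e_c})$ of each other. There are three cases.

- **The channel is active for both indices.** Each interval is at distance at least a constant times its length from $\{0,1\}$, by the remark about doubled intervals in Step 2. The same therefore holds for their convex hull. The normal density is a nonnegative concave function of the transformed coordinate, so it varies by a bounded factor on this hull. Hence $s_{ic}\asymp s_{jc}$ and $|m_{ic}-m_{jc}|=O(s_{ic})$.
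- **The channel is active for exactly one index.** Both intervals have length $\asymp1$. Hence both standard deviations are $\asymp1$ and both means are $O(1)$.
- **The channel is inactive for both.** Its affinity is at least $\exp\big(-O((s_{ic}-s_{jc})^2+(m_{ic}-m_{jc})^2)\big)$.

The first two cases cover at most $2k$ channels, each with affinity bounded below. By (11), the product over the third case is also bounded below. This gives the required $\eta$.

By Proposition 5, we can therefore delete $o(n)$ indices and make the $\Pi\psi_i'$ pairwise orthogonal. The deletion changes $\int F$ by $o(1)$, and can only decrease the left side of (15). For the remaining indices, Bessel's inequality and (16) give
$$\Big\|\sum_i\psi_i'\Big\|_2^2\ge\Big(\int F\Big)^2+\sum_i\|\Pi\psi_i'\|_2^2\ge\Big(\int F\Big)^2+\sum_i\|\psi_i'\|_2^2-\varepsilon_J .$$
Cancel the diagonal terms. By (13) and (14), replacing $\psi'$ by $\psi$ in the off-diagonal sum causes an error that vanishes as $d\to\infty$. Letting $n\to\infty$, then $J\to\infty$, and then $d\to\infty$ proves (15).

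*Step 5: conclusion.* For any $K'\ge1$ we have $\nu(\Xi>K')\le1/K'$. So (13) gives $\int_{\Xi>K'}F^2\,d\nu=O(K'^{-1/3})$. On $\{\Xi\le K'\}$, the condition $\psi_i>0$ implies $\rho_i\ge\tau:=1/(2tK')$. Therefore
$$\sum_{i\ne j}\int\psi_i\psi_j\,d\nu\le\frac1n\sum_{i,j}B_{ij}+O(K'^{-1/3}).$$
Apply Proposition 6 and (15), and let $K'\to\infty$. This proves (12). ∎

**Proof of Theorem 1(b).** Let $R(x)$ and $D(x)$ be the rate and distortion conditional on $X=x$. Let $p(x)=\int p(x|z)\,p(dz)$. All three are constant on isomorphism classes. The ELBO inequality gives
$$R(x)+D(x)\ge\log n!-\log p([x]). \tag{17}$$
Averaging gives $R+D\ge H(X)$, which settles the two designs with $\gamma=0$.

For the other two, let $L$ be the ambiguity of the code $(q_i^x)_i$. Cross entropy is at least conditional entropy, so $D(x)\ge L$. By Theorem 2 and Stirling's formula, there are $\delta>0$ and $n_0$ such that, for $n\ge n_0$,
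$$L\le\delta n\quad\Longrightarrow\quad R(x)\ge\log n!+(\gamma-\varepsilon/2)\,n. \tag{18}$$
Otherwise a sequence of counterexamples with $L/n\to0$ would contradict that theorem.

Put $\lambda=1+\gamma/\delta$. If $L>\delta n$, then (1) gives $R(x)+\lambda D(x)\ge\log n!+\gamma n$. Together with (17) and (18), this shows that in all cases
$$R(x)+\lambda D(x)\ge\log n!+\max\{-\log p([x]),\gamma n\}-\varepsilon n/2. \tag{19}$$
Replacing $-\log p([x])$ by $S(x)$ raises the right side by at most $\log^+\big(p([x])/P([x])\big)$. This has expectation at most one. Averaging (19) completes the proof. ∎

**Proof of Theorem 1(a).** Fix a representative $x_o$ of each class $o$ in the support. Every $x\in o$ equals $\sigma x_o$ for a unique $\sigma$, and we say that vertex $\sigma(i)$ has **role** $i$. An encoder that depends only on classes and roles is equivariant. So is its posterior, which we use as the decoder. Then $D=H(X\mid Z)$.

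In the exchangeable design, give each combination of class and role its own mean, take a small common variance, and let the prior be the marginal law of $Z$. Then $R=I(X;Z)\le H(X)$, and $D\to0$ with the variance.

For the other designs, take any $\epsilon\to0$ with $\epsilon\ge n^{-1/4}$. We first encode the roles, at total rate $r_0=\log n!+\gamma n+o(n)$.

*Roles in the IID design.* Let $q_i$ put mass $(1-\epsilon)/n$ on each pair $\{i,j\}$ with $j\ne i$, and the remaining mass on $\{i\}$. Use $\frac1n\sum_iq_i$ as the prior marginal. The likelihood ratio is $n/2$ on pairs and $n$ on the singleton, so $r_0=n\log(n/2)+o(n)$.

*Roles in the standard design.* Let $q_i$ be standard normal on $\mathbb R^n$, except that channel $i$ has standard deviation $s=(1-\epsilon)/(2n)$. Then $r_0=n\log(2n/\sqrt e)+o(n)$, and each pair has affinity $2s/(1+s^2)$.

In both codes all affinities are at most $(1-\epsilon)/n$. At most $n^k$ permutations move exactly $k$ points, so
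$$L\le2\log\mathbb E\sqrt W\le2\log\sum_{k\ge0}(1-\epsilon)^k=2\log(1/\epsilon).$$

Let $\iota$ be the log likelihood ratio of one vertex in the pair code, or of $\mathcal N(0,s^2)$ against $\mathcal N(0,1)$ for any $s\le1$. Under the encoder,
$$\mathbb E\,e^{-\theta(\iota-\mathbb E\iota)}\le e^{\theta^2/2}\qquad(0<\theta\le1/2). \tag{20}$$
This follows from Hoeffding's lemma in the first case, and from the $\chi^2$ moment generating function in the second.

*Roles in the second order design.* Let $\kappa=\frac1n\log n!$, and choose $s\le1$ with $\mathrm{KL}(\mathcal N(0,s^2)\|\mathcal N(0,1))=\kappa$. Use $n$ channels. The pair with roles $(i,i+1)$, taken modulo $n$, has standard deviation $s$ in channel $i$. All other entries are standard normal. Then $r_0=\log n!$.

Let $\iota_i$ be the log likelihood ratio of the $i$th narrowed entry. Let $W$ again be the reciprocal of the posterior probability of the true role assignment. Consider an assignment that is wrong on exactly the set $V$ of roles. For each cycle edge touching $V$, its likelihood reads a separate standard normal entry, whose likelihood ratio has mean one. Hence
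$$\mathbb E[W\mid\iota_1,\dots,\iota_n]\le\sum_V|V|!\,\exp\Big(-\sum_{i:\ \{i,i+1\}\cap V\ne\emptyset}\iota_i\Big).$$

If $V$ has $2b$ boundary edges, it touches $|V|+b$ edges. Each boundary belongs to at most two sets, and $|V|!\le e^{\kappa|V|}$. By Jensen's inequality, subadditivity of $y\mapsto y^\theta$, and (20),
$$\mathbb E\log W\le\frac1\theta\log\Big(2e^{\theta^2n/2}\big(1+e^{-\theta\kappa/2}\big)^n\Big).$$
For $\theta=\kappa^{-1/2}$ this is $o(n)$.

*Classes.* Give every class $o$ its own block of latent variables. The block holds a copy of the role code and one real **tag** per vertex, with standard normal prior. In the second order design the tags sit on the diagonal.

For $x\in o$, the encoder uses the role code in block $o$ and draws its tags from $\mathcal N(0,s_o^2)$. It draws everything else from the prior. Choose $s_o\le1$ so that
$$R(x)=\max\{r_0,\ \log n!+S(x)+\epsilon n\}.$$
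Then $R\le\Phi_\gamma(P)+o(n)$.

Let $f_x$ be the density of $q(\cdot|x)$ with respect to the prior. Condition on $X$ and on the block of its class. Every $f_{x'}$ with $x'\notin[X]$ then has mean one. By Jensen's inequality,
$$H([X]\mid Z)\le\mathbb E\log\Big(1+\frac1{P(X)f_X(Z)}\Big).$$
Given $X$, the variable $\log f_X(Z)$ is a sum of $2n$ independent terms satisfying (20). Its mean is at least $-\log P(X)+\epsilon n$. Using $\log(1+y)\le y^\theta/\theta$ with $\theta=\epsilon/2$, we get
$$H([X]\mid Z)\le(2/\epsilon)\,e^{-\epsilon^2n/4}. \tag{21}$$
The distortion is the sum of this term and the ambiguity of the role code, so $D=o(n)$. ∎

**Proof of Corollary 3.** For the upper bound, use the encoders above with $\epsilon=(\Delta/n)^{1/4}$, and decode each edge by its posterior marginal. Then
$$D\le n^2H([X]\mid Z)+\sum_{u<v}H(X_{uv}\mid Z,[X]).$$
In the exchangeable design both terms can be made arbitrarily small. In the other two designs, the first term is negligible by (21).

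To bound the second term, apply the upper bound in (2) and subadditivity of the square root. Given the class of $x$, the sum is at most
$$\sum_{\sigma}\operatorname{dist}(x,\sigma x)\,\operatorname{aff}\big(q(\cdot|x),q(\cdot|\sigma x)\big)\le\sum_k2\Delta k(1-\epsilon)^k\le\frac{2\Delta}{\epsilon^2}=o(n).$$
Here dist counts the pairs whose adjacency differs, and aff denotes affinity.

For the lower bound, let $X$ be uniform on $[x]$, and let $X'$ be a conditionally independent draw from its posterior given $Z$. Let $\zeta$ be the expected fraction of vertices whose roles in $X$ and $X'$ differ. By the lower bound in (2) and rigidity,
$$D(x)\ge\sum_{u<v}H(X_{uv}\mid Z)\ge\mathbb E\operatorname{dist}(X,X')\ge\omega\zeta n .$$
Fano's inequality at each vertex gives $L\le n\,h(\zeta)+\zeta n\log n$.

If $D(x)\ge L+\gamma n$, then $R(x)+D(x)\ge\log n!+\gamma n$ by (1). Otherwise $\omega\zeta\le\gamma+\log2+\zeta\log n$. This forces $\zeta=O(1/\omega)$, and hence $L=o(n)$, so (18) applies. Thus (19) holds with $\lambda=1$ for all large $n$. Averaging as before completes the proof. ∎
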